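# Worst Case Size of Exact LPs for Finite Horizon Constrained Risk MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite horizon linear Markov decision process (MDP) with expected cost constraints is solved by a linear program (LP) with one variable per slot, state and action. For risk sensitive MDPs the known LP adds the accumulated cost to the state, and it can be exponentially large. We determine how large such an LP has to be. We allow history dependent policies, and we consider LPs that give the exact optimum for every constraint function and budget, with the constraint entering as one added row. Suppose there are at most $n$ states and $n$ actions, the horizon $T$ is large, $n\ge T^2$, and the transitions are random in at most $R\le T$ slots. For risk averse MDPs the worst case size is $n^{\Theta(T)}$ as soon as $R\ge1$. For risk seeking MDPs it is $n^{\Theta(R+\log T)}$, and the upper bound is attained by a new LP that does not augment the state. For both attitudes there are MDPs on which the size of the augmented LP is optimal up to the power $1-o(1)$. These bounds use no complexity assumption. We apply the results to power constrained forwarding and to mean-deviation routing. For the latter we show, under the exponential time hypothesis, that the known quasi-polynomial running time is optimal up to a constant in the exponent.**

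## I. Introduction

In a Markov decision process (MDP), a controller observes a state in each time slot, chooses an action and pays a running cost. A linear MDP minimizes the expected sum $E[S]$ of these costs. A risk sensitive MDP, or risk MDP, minimizes $\gamma^{-1}\log E[e^{\gamma S}]$ ([2]). It is risk averse when $\gamma>0$ and risk seeking when $\gamma<0$. The second case includes maximizing an expected product of success probabilities.

Dynamic programming solves all these problems. When resources are constrained, the standard tool is linear programming ([3]). The LP of a linear MDP is written once, and each constraint adds one row to it.

Kumar, Kavitha and Hemachandra [1] developed this approach for finite horizon risk MDPs. Their LP for the unconstrained problem is as small as that of a linear MDP. To add a constraint they place the accumulated multiplicative cost in the state, and this component can take exponentially many values. State augmentation also underlies [4] and [5]. Singh and Kavitha [6] replace the single LP by a fixed point equation involving a family of LPs, and [7] gives semi-infinite LPs for the ergodic cost. These works leave open whether the constrained problem has a small LP.

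We answer this question for exact LPs in which the constraint is an added row. The answer depends on the sign of $\gamma$. Consider $n$ states and actions, a large horizon $T$ with $n\ge T^2$, and $R$ slots with random transitions.

(i) For $\gamma>0$ and $R\ge1$, the worst case size is $n^{\Theta(T)}$.

(ii) For $\gamma<0$, it is $n^{\Theta(R+\log T)}$. A new LP gives the upper bound, and the term $\log T$ is needed even with deterministic transitions.

(iii) For either sign there are MDPs whose accumulated cost takes $W$ values, whose augmented LP has size $W^{1+o(1)}$, and for which every LP has size at least $W^{1-o(1)}$.

The lower bounds use the method of Yannakakis [8], in the form developed in [9] and [10]. For $\gamma>0$, even a one state MDP contains a subset sum polytope as a face. Exponential bounds for that sign are therefore to be expected from those for knapsack polytopes with $m$ items, which are $2^{\Omega(\sqrt m)}$ in [11], $2^{\Omega(m/\log m)}$ in [12] and, recently, $2^{\Omega(m)}$ in [13]. Such bounds do not identify the exponent in (iii). They also cannot give (ii), since by Theorem 1 a risk seeking MDP with one state and two actions has an LP of polynomial size.

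Several ideas in the proofs come from earlier work. Our matrix bound is a large alphabet version of the induction of Kaibel and Weltge [14]. Matrices of small rank and nearly full nonnegative rank were constructed in [15]. Halving the horizon is Gusfield's argument for parametric shortest paths [16]. Our deterministic example follows the three-copy recursion that Mulmuley and Shah [18] gave for Carstensen's lower bound [17]. We add weights that put all the relevant paths on one parabola. The sorted decomposition in Section V is related to the greedy algorithm for series-parallel flows [19]. The closest precedent we know for our LP is the quadratic size description of Border's polymatroid in [20], which concerns a single product of independent factors.

Section II gives the framework and the main results. Sections III and IV contain the two applications. Theorems 1 and 2 are proved in Sections V and VI, and the Appendix contains the remaining proofs.

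**Notation:** Vectors are in bold, and $\mathbf 1_P$ is the indicator vector of a set $P$. For a set $F$ of coordinates, $\mathbf y(F)=\sum_{e\in F}y_e$. We write $[q]=\{0,\dots,q-1\}$ and call $\mathbf d\in[q]^k$ a word. The nonnegative rank $\mathrm{rk}_+M$ is the least number of nonnegative rank one matrices with sum $M$.

## II. Risk MDP Framework and Main Results

An MDP has finite state and action sets $\mathcal X$ and $\mathcal A$, and an initial distribution $\alpha$. In slot $t=0,\dots,T-1$ it has running cost $r_t(x,a)$ and transition probabilities $p_t(x'|x,a)$. A terminal cost can be absorbed into $r_{T-1}$. The transitions can be made independent of $t$ by adding the slot number to the state. Slot $t$ is *random* if some $p_t(\cdot|x,a)$ is not a point mass.

Policies may be randomized and may depend on the history. The laws they induce are the mixtures of the laws of finitely many deterministic policies. Let $S_t=\sum_{u<t}r_u(X_u,A_u)$. For $\gamma\ne0$, minimizing $\gamma^{-1}\log E^\Pi[e^{\gamma S_T}]$ is the same as minimizing

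$$J(\Pi)=E^\Pi[U(S_T)],\qquad U(s)=e^{\gamma s}/\gamma. \tag{1}$$

The function $U$ is strictly convex for $\gamma>0$ and strictly concave for $\gamma<0$.

### A. Constrained Risk MDP

For a constraint function $f=\{f_t(x,a)\}$, let $C_f(\Pi)=\sum_tE^\Pi[f_t(X_t,A_t)]$. The constrained problem is

$$v(f,B)=\min\{J(\Pi):\ C_f(\Pi)\le B\}, \tag{2}$$

with $v(f,B)=\infty$ when it is infeasible.

### B. LP Formulations

An *LP formulation* of a risk MDP consists of a polyhedron $\mathcal Q$, an affine objective $c$, and an affine function $\ell_f$ for every $f$, with the following two properties.

(F1) For every policy $\Pi$ there is $\mathbf z\in\mathcal Q$ with $c(\mathbf z)\le J(\Pi)$ and $\ell_f(\mathbf z)=C_f(\Pi)$ for all $f$.

(F2) For all $f$ and $B$, $\ \min\{c(\mathbf z):\mathbf z\in\mathcal Q,\ \ell_f(\mathbf z)\le B\}=v(f,B)$.

Its *size* is the number of inequalities defining $\mathcal Q$, including sign constraints. Variables and equations are not counted, and the coefficients may depend on the MDP and on $\gamma$ in any way. When $\ell_f$ is linear in $f$, as it is in [1] and [3], property (F1) follows from (F2) (see the Appendix).

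Let $W$ be the largest number of values that $S_t$ can take in a slot $t<T$. The pair $(X_t,S_t)$ is the state of a linear MDP with objective (1). Its occupation measures give an LP formulation of size at most

$$T\,|\mathcal X|\,|\mathcal A|\,W,\qquad\text{where } W\le(|\mathcal X||\mathcal A|)^T. \tag{3}$$

Up to a scaling of the variables, this is the constrained LP of [1]. We call it the *augmented LP*.

### C. Main Results

*1) LP for risk seeking MDPs:* An *expression* is either a leaf $e$ with a gain $w_e>0$, or a combination of two expressions with disjoint leaves. The combinations are the *choice* $G\vee G'$, the *product* $G\times G'$ and the *sum* $G+G'$.

A *plan* is a set of leaves, and it has a gain $w(P)$. The only plan of a leaf $e$ is $\{e\}$, with gain $w_e$. A plan of a choice is a plan of either operand. A plan of a product or a sum is a union $P\cup P'$ of one plan of each operand, with gain $w(P)w(P')$ or $w(P)+w(P')$ respectively.

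A *flow* is a nonnegative vector $\mathbf y$ on the leaves in which the two operands of every product and every sum have equal mass. The *mass* $|\mathbf y|$ is the coordinate itself for a leaf, the total of the two masses for a choice, and the common mass for a product or a sum. Flows are thus described by sign constraints and linear equations.

We define a cone $\mathcal T(G,H)$ of pairs $(\mathbf y,\mathbf z)$, where $\mathbf y$ is a flow on $G\times H$ and $\mathbf z$ is a flow on $H$. The flow $\mathbf z$ represents the decisions in $H$, weighted by the gain collected in $G$. Membership is defined by recursion on the first argument:

$$
\begin{aligned}
\mathcal T(e,H):&\quad \mathbf z=w_e\,\mathbf y|_H;\\
\mathcal T(G\vee G',H):&\quad (\mathbf y,\mathbf z)\in\mathcal T(G,H)+\mathcal T(G',H);\\
\mathcal T(G\times G',H):&\quad (\mathbf y,\mathbf u)\in\mathcal T(G,G'\times H)\text{ and }(\mathbf u,\mathbf z)\in\mathcal T(G',H)\text{ for some }\mathbf u;\\
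\mathcal T(G+G',H):&\quad \mathbf z=\mathbf z'+\mathbf z''\text{ with }(\mathbf y|_{G\times H},\mathbf z')\in\mathcal T(G,H),\ (\mathbf y|_{G'\times H},\mathbf z'')\in\mathcal T(G',H).
\end{aligned}\tag{4}
$$

In the second line, vectors are extended by zeros.

Section V builds an expression $G^*$ whose plans are the deterministic policies. It satisfies

$$w(P)=E^P[e^{\gamma S_T}],\qquad C_f(P)=\sum_{e\in P}\hat f_e, \tag{5}$$

with $\hat f$ linear in $f$. Let $H_0$ be one extra leaf, so that a flow on $H_0$ is a number $z\ge0$.

**LP for constrained risk seeking MDP:**

$$\min\ z/\gamma\quad\text{subject to}\quad(\mathbf y,z)\in\mathcal T(G^*,H_0),\quad|\mathbf y|=1,\quad\sum_{e\in G^*}\hat f_e\,y_e\le B. \tag{6}$$

**Theorem 1:** Let $\gamma<0$. Consider an MDP with at most $n\ge2$ states, at most $n$ actions, horizon $T$ and $R$ random slots.

(a) Program (6) is an LP formulation, of size at most $45\,T^2\,n^{6R+2\lceil\log_2T\rceil+8}$.

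(b) Every feasible point gives a policy $\Pi$ with $J(\Pi)\le z/\gamma$ and $C_f(\Pi)=\sum_e\hat f_ey_e$ for all $f$. Hence (6) remains exact with any number of constraint rows. ■

*2) Lower bounds:* Put $\bar q=q/(2\log_2q+1)$.

**Theorem 2:** Let $q\ge2$ be a power of two and let $k\ge2$. For each row below and each $\gamma$ of the stated sign, there is an MDP with the stated parameters for which every LP formulation has size at least $\bar q^{\,k}-2$.

| | Risk parameter | States | Actions | Horizon | Random slots |
|---|---|---|---|---|---|
| (a) | $\gamma>0$ | $kq$ | $q$ | $2k$ | one |
| (b) | $\gamma<0$ | at most $5kq^2$ | $q$ | $3k+1$ | at most $3k+1$ |
| (c) | $\gamma<0$ | $kq$ | $kq$ | $2\cdot3^k-1$ | none |

In (a) and (b) we also have $q^k\le W\le3q^k$. ■

Take $q=k\to\infty$ in (a) or (b). Then (3) is $W^{1+o(1)}$ and the lower bound is $W^{1-o(1)}$. This proves claim (iii) of the introduction.

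*3) Worst case size:* Consider MDPs with at most $n$ states, $n$ actions, $T$ slots and $R$ random slots. Let $\mathrm{Size}_\gamma(n,T,R)$ be the least $N$ such that each of them has an LP formulation of size at most $N$. The following is derived from Theorems 1 and 2 in the Appendix.

**Theorem 3:** There is a constant $T_0$ such that, for $T\ge T_0$, $n\ge T^2$ and $0\le R\le T$,

$$\mathrm{Size}_\gamma(n,T,R)=\begin{cases}n^{\Theta(T)}&\text{if }\gamma>0\text{ and }R\ge1,\\ n^{\Theta(R+\log T)}&\text{if }\gamma<0.\end{cases}$$

The implied constants are absolute. ■

### D. Comparison with Linear MDPs

A linear MDP has a formulation of size $n^2T$, with variables $P(X_t=x,A_t=a)$. The unconstrained LP of [1] uses $E[e^{\gamma S_t};X_t=x,A_t=a]$ instead. A constraint needs the unweighted probability, and the augmented state is there to divide the weight out.

Program (6) starts from the unweighted flow, on which constraints can be imposed directly. It then multiplies the gains into the flow of *all later decisions*, one part of the expression at a time. This is a relaxation for either sign of $\gamma$. It is exact for $\gamma<0$ because pairing large gains with large gains is then optimal in every part of the expression at once.

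## III. Power Constrained Forwarding

A single copy of a message is passed among $n$ nodes according to a contact schedule with deadline $T$. The state is the intended holder and the action is the next one. The hop in slot $t$ succeeds with probability $\rho_t(x,a)>0$, independently of the other hops. The last hop includes the handover to the destination. There are no acknowledgements, so the power reserved for a hop is spent even if an earlier hop has failed.

The aim is to maximize the delivery probability $E^\Pi[\prod_t\rho_t(X_t,A_t)]$, with a bound on the expected power used by each node. This is a risk MDP with $\gamma=-1$, $r_t=-\log\rho_t$ and $R=0$. Theorem 1 solves it exactly with an LP of size $n^{O(\log T)}$. For a fixed number of nodes this is polynomial in the deadline, whereas $W$ is exponential in $T$ for generic $\rho_t$.

The order of the exponent is the best possible in the range of Theorem 3. In the MDP of Theorem 2(c) the action is the next state. Adding a constant to its running costs makes them nonnegative and only rescales $J$, so that MDP is a forwarding problem.

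In the two-hop network of [1], copies travel in parallel and the product is a failure probability to be minimized. That model belongs to the case $\gamma>0$.

## IV. Mean-Deviation Routing

Each edge of a directed acyclic graph has an independent random delay, with positive rational mean $\mu_e$ and variance $\nu_e$. A risk averse traveller looks for a path $P$ between two given nodes that minimizes

$$\sum_{e\in P}\mu_e+\Big(\sum_{e\in P}\nu_e\Big)^{1/2}. \tag{7}$$

This objective is an additive cost plus a concave function of another additive cost. So is the Lagrangian of (2) when $\gamma<0$ and the transitions are deterministic. Parametric shortest paths solve (7) in time $N^{O(\log N)}$ on inputs of length $N$ ([21], [22]). The construction behind Theorem 2(c) gives a matching lower bound for all deterministic algorithms, with proof in the Appendix.

**Theorem 4:** Under the exponential time hypothesis, no deterministic algorithm decides in time $N^{o(\log N)}$ whether the minimum of (7) is at most a given rational number. ■

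## V. Proof of Theorem 1

### Approach

Step 1 writes the MDP as a small expression. Step 2 decomposes any flow into plans sorted by gain. Step 3 shows that the rules (4) never produce more gain than this decomposition. Step 4 relates feasible points to policies.

### Step 1: The expression of an MDP

Cut the horizon after every random slot. This gives at most $R+1$ stretches, and only the last slot of a stretch can be random. Below, every occurrence of an expression is a fresh copy, and terms that describe no sequence of actions are dropped.

For $t<t'$ in one stretch we define $\Gamma[t,x;t',x']$, whose plans are the action sequences leading from $x$ in slot $t$ to $x'$ in slot $t'$. If $t'=t+1$, it is a choice among leaves, one for each action $a$ leading from $x$ to $x'$. That leaf has label $(t,x,a)$ and gain $\exp(\gamma r_t(x,a))$. Otherwise, with $t''=\lfloor(t+t')/2\rfloor$,

$$\Gamma[t,x;t',x']=\bigvee_{x''}\ \Gamma[t,x;t'',x'']\times\Gamma[t'',x'';t',x'].$$

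By induction it has at most $(t'-t)\,n^{\lceil\log_2(t'-t)\rceil+1}$ leaves. This is at most $g:=Tn^{\lceil\log_2T\rceil+1}$.

For a stretch with first slot $t$ and last slot $t'$, put

$$G[t,x]=\bigvee_{x',a}\Big(\Gamma[t,x;t',x']\times\sum_{x''}\big(e_{x',a,x''}\times G[t'+1,x'']\big)\Big).$$

The sum is over $x''$ with $p_{t'}(x''|x',a)>0$. The leaf $e_{x',a,x''}$ has label $(t',x',a)$ and gain $p_{t'}(x''|x',a)\exp(\gamma r_{t'}(x',a))$. If $t=t'$, we take $x'=x$ and omit $\Gamma$. The factor $G[T,\cdot]$ is also omitted. Finally,

$$G^*=\sum_{x:\ \alpha(x)>0}\big(e_x\times G[0,x]\big),$$

where $e_x$ has gain $\alpha(x)$ and no label.

A plan chooses the actions of a stretch separately for each initial state and each sequence of earlier random outcomes. Plans are therefore the deterministic policies, restricted to the histories they can reach. Let $\pi_e$ be the product of the probabilities $\alpha(x)$ and $p_{t'}(x''|x',a)$ of the summands that contain $e$. Put $\hat f_e=\pi_ef_t(x,a)$ if $e$ has label $(t,x,a)$, and $\hat f_e=0$ if it has none. Conditioning on the outcome at the end of each stretch gives (5).

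Let $\Lambda_j$ be the largest number of leaves of an expression $G[t,x]$ with $j$ stretches remaining. Then $\Lambda_0=0$ and

$$\Lambda_j\le n^2(g+n+n\Lambda_{j-1})\le2n^2g+n^3\Lambda_{j-1}.$$

Hence $\Lambda_j\le\frac{16}{7}g\,n^{3j-1}$, and the number of leaves of $G^*$ is

$$\Lambda\le3g\,n^{3R+3}=3T\,n^{3R+\lceil\log_2T\rceil+4}. \tag{8}$$

### Step 2: The sorted decomposition

A set $F$ of leaves is an *antichain* if every plan contains at most one of them. For a flow $\mathbf y$ and a threshold $\tau>0$, define

$$
\begin{aligned}
m_e(\mathbf y,\tau)&=y_e\,1_{\{w_e\ge\tau\}},\\
m_{G\vee G'}(\mathbf y,\tau)&=m_G(\mathbf y,\tau)+m_{G'}(\mathbf y,\tau),\\
m_{G\circ G'}(\mathbf y,\tau)&=\max_{\sigma,\sigma'>0:\ \sigma\circ\sigma'\ge\tau}\ \min\{m_G(\mathbf y,\sigma),\,m_{G'}(\mathbf y,\sigma')\},
\end{aligned}
$$

where $\circ$ is $\times$ or $+$. Each $m_G$ uses only the coordinates in $G$. The following is proved in the Appendix.

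**Lemma 1:** (i) For fixed $\tau$, the function $m_G(\cdot,\tau)$ is built by finitely many maxima and minima from the functions $\mathbf y\mapsto\mathbf y(F)$, with $F$ an antichain of $G$.

(ii) For every flow $\mathbf y$ on $G$ there is a step function $\omega\mapsto P_\omega$ from $(0,|\mathbf y|]$ to plans such that

$$\int\mathbf 1_{P_\omega}\,d\omega=\mathbf y,\qquad\{\omega:w(P_\omega)\ge\tau\}=(0,m_G(\mathbf y,\tau)]\ \text{ for all }\tau>0.\quad■$$

In particular, $\mathbf y(F)\le|\mathbf y|$ for every antichain $F$. For $b\ge0$, let

$$L_G(\mathbf y,b)=\int_0^\infty\min\{b,m_G(\mathbf y,\tau)\}\,d\tau=\int_0^{\min\{b,|\mathbf y|\}}w(P_\omega)\,d\omega. \tag{9}$$

This is the gain of the best portion of mass $b$, and it is nondecreasing in $b$. For a product or a sum, the proof of Lemma 1 uses the plans $P_\omega\cup P'_\omega$. Therefore $L_{G+G'}=L_G+L_{G'}$. Writing $w(P'_\omega)=\int_0^\infty1_{\{\omega\le m_{G'}(\mathbf y,\tau)\}}d\tau$ also gives

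$$L_{G\times G'}(\mathbf y,b)=\int_0^\infty L_G\big(\mathbf y,\min\{b,m_{G'}(\mathbf y,\tau)\}\big)\,d\tau. \tag{10}$$

### Step 3: A bound on the weighted flow

**Lemma 2:** If $(\mathbf y,\mathbf z)\in\mathcal T(G,H)$, then $\mathbf z(F)\le L_G(\mathbf y,\mathbf y(F))$ for every antichain $F$ of $H$.

*Proof:* We use induction on the first argument, for all $H$ together.

For a leaf $e$ we have $\mathbf y(F)\le|\mathbf y|=y_e$, so both sides equal $w_e\mathbf y(F)$.

For a choice, add the bounds for the two summands. Then use $\min\{b,m\}+\min\{b',m'\}\le\min\{b+b',m+m'\}$ under the first integral in (9).

For a sum, add the two bounds and use $L_{G+G'}=L_G+L_{G'}$.

For a product $G\times G'$, let $\mathbf u$ be as in (4) and write $L=L_G(\mathbf y,\cdot)$. Antichains of $G'$ and antichains of $H$ are antichains of $G'\times H$. The induction hypothesis for $G$ gives $\mathbf u(F')\le L(\mathbf y(F'))$ for each such antichain $F'$. Since $L$ is nondecreasing, it commutes with maxima and minima. Lemma 1(i) therefore gives

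$$m_{G'}(\mathbf u,\tau)\le L\big(m_{G'}(\mathbf y,\tau)\big)\quad\text{for all }\tau>0.$$

By the induction hypothesis for $G'$ and by (10),

$$
\begin{aligned}
\mathbf z(F)&\le\int_0^\infty\min\{\mathbf u(F),m_{G'}(\mathbf u,\tau)\}\,d\tau\\
&\le\int_0^\infty L\big(\min\{\mathbf y(F),m_{G'}(\mathbf y,\tau)\}\big)\,d\tau=L_{G\times G'}(\mathbf y,\mathbf y(F)).\quad■
\end{aligned}
$$

### Step 4: Feasible points and policies

Induction on $G$ in (4) shows that $\mathcal T(G,H)$ is a convex cone containing $(\mathbf 1_{P\cup P'},\,w(P)\mathbf 1_{P'})$ for all plans $P$ of $G$ and $P'$ of $H$. By (5), every deterministic policy thus gives a point with the correct objective and constraint values. Mixtures give (F1).

Conversely, let $(\mathbf y,z)$ be feasible. Let $\Pi$ draw $\omega$ uniformly from $(0,1]$ and follow the plan $P_\omega$ of Lemma 1(ii). By (5), $C_f(\Pi)=\sum_e\hat f_ey_e$ for all $f$. Lemma 2, applied to the single leaf of $H_0$, gives

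$$z\le L_{G^*}(\mathbf y,1)=E^\Pi[e^{\gamma S_T}].$$

Since $\gamma<0$, this means $J(\Pi)\le z/\gamma$. This proves (b) and, together with (F1), proves (F2).

The recursion (4) visits each of the $2\Lambda-1$ subexpressions of $G^*$ once. Each visit uses a pair of flows with at most $2\Lambda+2$ coordinates, and the only inequalities are their sign constraints. The size is therefore at most $5\Lambda^2$, and (8) gives (a). ■

## VI. Proof of Theorem 2 - Lower Bounds

### Approach

Step 1 turns a small LP into a small nonnegative factorization. Step 2 gives a matrix with no small factorization, whose rows are words and whose entries depend on two letters at a time. Steps 3 to 5 construct the three MDPs. In each of them the accumulated cost carries a word, and a constraint function can inspect every pair of its letters.

### Step 1: From LPs to matrices

The next lemma is a form of the factorization theorem of [8]. Its proof is in the Appendix.

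**Lemma 3:** Suppose an MDP has an LP formulation of size $N$. Take finitely many policies $\Pi_i$, constraint functions $f^j$ and numbers $\theta_j$ such that $J(\Pi)+C_{f^j}(\Pi)\ge\theta_j$ for all $\Pi$ and $j$. Then the matrix with entries $J(\Pi_i)+C_{f^j}(\Pi_i)-\theta_j$ has nonnegative rank at most $N+2$. ■

### Step 2: A hard matrix

The rows of $M$ are the words $\mathbf d\in[q]^k$. Its columns are the tuples $\mathbf Z=(Z_1,\dots,Z_k)$ of subsets of $[q]$ of size $q/2$. Its entries are

$$M(\mathbf d,\mathbf Z)=\big(\#\{j:d_j\notin Z_j\}-1\big)^2.$$

Expanding the square, and using $k\ge2$, we find real functions $g_{ij}^{\mathbf Z}$ with

$$M(\mathbf d,\mathbf Z)=\sum_{i<j}g^{\mathbf Z}_{ij}(d_i,d_j). \tag{11}$$

**Lemma 4:** $\mathrm{rk}_+M\ge\bar q^{\,k}$. ■

The proof is in the Appendix. Parts (a) and (b) use the following consequence.

**Lemma 5:** Fix $f^0$, and let $\mathcal O$ be the set of deterministic policies that minimize $J+C_{f^0}$. Suppose there are policies $\Pi_{\mathbf d}\in\mathcal O$ and constraint functions $h^{\mathbf Z}$ such that $C_{h^{\mathbf Z}}\ge0$ on $\mathcal O$ and $C_{h^{\mathbf Z}}(\Pi_{\mathbf d})=M(\mathbf d,\mathbf Z)$. Then every LP formulation has size at least $\bar q^{\,k}-2$.

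*Proof:* Let $\theta$ be the minimum of $J+C_{f^0}$. There are finitely many deterministic policies and columns. So, for a small $\kappa>0$, we have $J+C_{f^0+\kappa h^{\mathbf Z}}\ge\theta$ for all policies and all $\mathbf Z$. The matrix in Lemma 3 is then $\kappa M$, and Lemma 4 applies. ■

### Step 3: Risk averse MDPs, part (a)

In the first $k$ slots the state is fixed and the controller writes a word. Its $j$th action $d_j$ costs $d_jq^{k-j}$. The transition after the last letter draws an index $i$ uniformly from $\{1,\dots,k\}$. In the next $k$ slots the controller plays $a_1,\dots,a_k$, and $a_j$ costs $-a_jq^{k-j}$. The state holds $i$ and a register in $[q]$, which stores $a_i$ once it has been played.

The accumulated costs are integers in $(-q^k,q^k)$, and $S_k$ takes $q^k$ values. This gives the bounds on $W$.

Take $f^0=-r$. The function $U(s)-s$ has its unique minimum at $s=0$. So $\mathcal O$ consists of the deterministic policies with $S_T=0$ almost surely. These write some word $\mathbf d$ and repeat it whatever the index. Let $\Pi_{\mathbf d}$ be such a policy.

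Let $h^{\mathbf Z}$ charge $k\,g^{\mathbf Z}_{ij}(a_i,a_j)$ when $a_j$ is played and the index is $i<j$. This is a function of the slot, the state and the action. By (11), $C_{h^{\mathbf Z}}(\Pi_{\mathbf d})=M(\mathbf d,\mathbf Z)\ge0$. Lemma 5 gives part (a).

### Step 4: Risk seeking MDPs with random transitions, part (b)

A risk seeking controller has no reason to cancel its accumulated cost. We therefore let chance write the word, and reward the controller for reading it. The MDP has three phases and a parameter $\epsilon\in(0,1)$.

1. In the first $k$ slots the states are independent uniform letters $D_1,\dots,D_k$, and $D_j$ costs $D_jq^{k-j}$.
2. In the next slot the parity of the action sets a flag $b\in\{0,1\}$. Then an index $i$ is drawn uniformly from $\{1,\dots,k\}$. Both are kept in the state.
3. There follow $k$ rounds of two slots each. In round $j$ the controller answers $a_j\in[q]$, and the answer $a_i$ is kept in a register. With probability $1-\epsilon$ the process *stops*: the second slot costs $a_j$ and leads to a cost free absorbing state. With probability $\epsilon$ it *continues*, and the second slot costs $-a_jq^{k-j}$.

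At most $4kq^2+1$ states are needed in any slot. The accumulated costs are integers in $(-q^k,q^k+q)$, and $S_k$ takes $q^k$ values.

Let $f^0$ charge $\phi_j(a_j)$ on stopping in round $j$, and nothing otherwise. Here $\phi_j(0)=0$ and, with $\tau_{j,a}=aq^{k-j}-\frac12$,

$$\phi_j(a)-\phi_j(a-1)=U(\tau_{j,a}+a-1)-U(\tau_{j,a}+a).$$

Suppose round $j$ is reached and all earlier answers were correct. The accumulated cost is then $s=\sum_{l\ge j}D_lq^{k-l}$, and $s>\tau_{j,a}$ exactly when $a\le D_j$. By strict concavity, $U(s+a)-U(s+a-1)$ is strictly decreasing in $s$. Hence $U(s+a)+\phi_j(a)$ strictly decreases as $a$ rises to $D_j$, and strictly increases afterwards. Over the finitely many cases, the correct answer wins by a margin of at least some $\delta>0$.

Let $K$ bound $|U(S_T)+\sum_tf^0_t|$ over all trajectories. Neither $\delta$ nor $K$ depends on $\epsilon$. Choose $\epsilon$ with $(1-\epsilon)\delta>2\epsilon K$. Correcting a first wrong answer, at a history of positive probability, then strictly lowers $J+C_{f^0}$. Every policy in $\mathcal O$ therefore answers correctly almost surely. All policies that answer correctly have the same value, since the flag affects neither $r$ nor $f^0$. So $\mathcal O$ contains a policy for every flag function $b(\mathbf d)$.

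Let $h^{\mathbf Z}$ charge $kq^k\epsilon^{1-j}g^{\mathbf Z}_{ij}(a_i,a_j)$ when the answer $a_j$ is given with $b=1$ and $i<j$. Round $j$ is reached with probability $\epsilon^{j-1}$, and the index is independent of the word and the flag. On $\mathcal O$ we thus have

$$C_{h^{\mathbf Z}}=\sum_{\mathbf d}b(\mathbf d)\,M(\mathbf d,\mathbf Z)\ge0.$$

Let $\Pi_{\mathbf d}$ answer correctly and raise the flag only on the word $\mathbf d$. Lemma 5 gives part (b).

### Step 5: Risk seeking MDPs with deterministic transitions, part (c)

Put $n=kq$ and $s_j=(32n)^{-j}$. We build layered graphs $\mathcal G_j(\eta)$ whose vertices in each layer are the levels $0,\dots,n-1$. Every edge has two weights, $r$ and $f$, which add along paths. The *excess* of a path is

$$\Delta(P)=f(P)-r(P)^2.$$

We write $\beta\mathcal G$ for $\mathcal G$ with both weights multiplied by $\beta$.

The graph $\mathcal G_0(\eta)$ has one layer of edges $x\to x$, with $r=\eta x$ and $f=(\eta x)^2$. For $j\ge1$, put $\eta_1=2(\eta-s_j)$ and $\eta_2=2s_j$. The graph $\mathcal G_j(\eta)$ is the concatenation

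$$\tfrac14\mathcal G_{j-1}(\eta_1),\quad\text{up layer},\quad\tfrac12\mathcal G_{j-1}(\eta_2),\quad\text{down layer},\quad\tfrac14\mathcal G_{j-1}(\eta_1).$$

For all levels $x,x'$ with $x'-x\in[q]$, the up layer has an edge $x\to x'$ and the down layer has an edge $x'\to x$. Both have weights

$$r=0,\qquad f=-\tfrac18(\eta_1x-\eta_2x')^2. \tag{12}$$

The number of layers of edges in $\mathcal G_j(\eta)$ is $\lambda_j=2\cdot3^j-1$.

Every path of $\mathcal G_0$ is *faithful* to the empty word. A path of $\mathcal G_j$ is faithful to $(d_1,\dots,d_j)$ if its three subpaths are faithful to $(d_1,\dots,d_{j-1})$, and its up and down edges both change the level by $d_j$. A faithful path ends at the level where it starts. The next lemma holds for every integer $q\ge2$, and its proof is in the Appendix.

**Lemma 6:** Let $|\eta|\le s_j/2$. A path of $\mathcal G_j(\eta)$ that starts at level $x$ and is faithful to $\mathbf d$ has $\Delta=0$ and $r=\eta x+\sum_{i\le j}d_is_i$. Every path that is faithful to no word has $\Delta\ge s_j^2/16$. ■

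Consider $\mathcal G_k(0)$, started at level $0$. Every word $\mathbf d$ has a faithful path $P_{\mathbf d}$, because such a path rises by at most $k(q-1)<n$.

These paths display all pairs of letters. Number the layers from $0$. A faithful path of $\mathcal G_l$ begins with a faithful path of $\mathcal G_{l-1}$. So if it starts at level $x$, it moves from $x$ to $x+d_i$ in layer $\lambda_{i-1}$, for every $i\le l$. In particular $P_{\mathbf d}$ moves from $0$ to $d_j$ in layer $\lambda_{j-1}$, and then begins a faithful path of $\mathcal G_{j-1}$. For $i<j$ it follows that

$$P_{\mathbf d}\text{ moves from }d_j\text{ to }d_j+d_i\text{ in layer }t_{ij}=\lambda_{j-1}+1+\lambda_{i-1}. \tag{13}$$

The layers $t_{ij}$ are distinct. By (11) there is an edge weight $h^{\mathbf Z}$ with $h^{\mathbf Z}(P_{\mathbf d})=M(\mathbf d,\mathbf Z)$.

In the MDP, the states and the actions are the levels, the action is the next state, and the initial state is $0$. Give every move that is not an edge the weight $r=0$, and a weight $f$ so large that any trajectory using it has positive excess. By Lemma 6 there is $\kappa>0$ such that $\Delta(P)+\kappa h^{\mathbf Z}(P)\ge0$ for all trajectories $P$ and all $\mathbf Z$.

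Take the running cost $\epsilon r$, and the constraint functions

$$f^{\mathbf Z}=-\epsilon r+\tfrac12|\gamma|\epsilon^2\,(f+\kappa h^{\mathbf Z}).$$

Since $U(s)=1/\gamma+s-\frac12|\gamma|s^2+O(s^3)$ near zero,

$$J(P)+C_{f^{\mathbf Z}}(P)=1/\gamma+\tfrac12|\gamma|\epsilon^2\big(\Delta(P)+\kappa h^{\mathbf Z}(P)\big)+O(\epsilon^3),$$

uniformly over the finitely many trajectories. Lemma 3 therefore applies to the policies $P_{\mathbf d}$ with $\theta=1/\gamma-K\epsilon^3$, for a constant $K$. After division by $\frac12|\gamma|\epsilon^2\kappa$, its matrix tends to $M$ as $\epsilon\to0$.

The matrices of nonnegative rank at most a given number form a closed set. Indeed, their rank one terms are bounded entrywise by the matrices themselves, and so converge along a subsequence. For small $\epsilon$ the matrix of Lemma 3 thus has nonnegative rank at least $\mathrm{rk}_+M$. Lemma 4 gives part (c). ■

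**Remark:** Steps 3 and 4 use only strict convexity and strict concavity of $U$, with $f^0$ in Step 3 multiplied by a subgradient of $U$ at zero. Parts (a) and (b) therefore hold for every strictly convex, respectively strictly concave, function $U$ on the real line.

## VII. Conclusions and Future Directions

We studied exact LPs for finite horizon risk MDPs in which a constraint is one added row. In general the state augmentation of [1] cannot be improved by any fixed power. A risk averse MDP can need an LP exponential in the horizon even with one random slot. A risk seeking MDP always has an LP whose exponent depends only on the number of random slots and the logarithm of the horizon. For large $T$ and $n\ge T^2$, both dependences are necessary.

Some questions remain. With deterministic transitions, fixed $T$ and large $n$, our bounds on the exponent of $n$ are about $\log_3T$ and $2\log_2T$, and the right constant is not known. Our lower bounds do not cover approximate LPs, semidefinite programs, or LPs whose polyhedron is rebuilt for each constraint function. It would also be useful to have a version of (6) for discounted infinite horizon problems.

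## References

[1] Kumar, A., V. Kavitha, and N. Hemachandra. "LPs for finite horizon (constrained) risk MDPs." Manuscript. Parts appeared in the 54th IEEE Conference on Decision and Control, 2015.

[2] Howard, R. A., and J. E. Matheson. "Risk-sensitive Markov decision processes." Management Science 18 (1972).

[3] Altman, E. "Constrained Markov decision processes." CRC Press, 1999.

[4] Haskell, W. B., and R. Jain. "A convex analytic approach to risk-aware Markov decision processes." SIAM Journal on Control and Optimization 53 (2015).

[5] Uday Kumar M, S. P. Bhat, V. Kavitha, and N. Hemachandra. "Approximate solutions to constrained risk-sensitive Markov decision processes." arXiv:2209.14963 (2022).

[6] Singh, V., and V. Kavitha. "Fixed-point equations solving risk-sensitive MDP with constraint." arXiv:2210.02686 (2022).

[7] Arapostathis, A., and V. S. Borkar. "Linear and dynamic programs for risk-sensitive cost minimization." arXiv:2103.07993 (2021).

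[8] Yannakakis, M. "Expressing combinatorial optimization problems by linear programs." Journal of Computer and System Sciences 43 (1991).

[9] Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. "Exponential lower bounds for polytopes in combinatorial optimization." Journal of the ACM 62 (2015).

[10] Braun, G., S. Pokutta, and D. Zink. "Inapproximability of combinatorial problems via small LPs and SDPs." STOC, 2015.

[11] Pokutta, S., and M. Van Vyve. "A note on the extension complexity of the knapsack polytope." Operations Research Letters 41 (2013).

[12] Göös, M., R. Jain, and T. Watson. "Extension complexity of independent set polytopes." SIAM Journal on Computing 47 (2018).

[13] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence." arXiv:2612.35578 (2026).

[14] Kaibel, V., and S. Weltge. "A short proof that the extension complexity of the correlation polytope grows exponentially." Discrete and Computational Geometry 53 (2015).

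[15] Kwan, M., L. Sauermann, and Y. Zhao. "Extension complexity of low-dimensional polytopes." Transactions of the AMS 375 (2022).

[16] Gusfield, D. "Sensitivity analysis for combinatorial optimization." PhD thesis, University of California, Berkeley, 1980.

[17] Carstensen, P. J. "The complexity of some problems in parametric linear and combinatorial programming." PhD thesis, University of Michigan, 1983.

[18] Mulmuley, K., and P. Shah. "A lower bound for the shortest path problem." Journal of Computer and System Sciences 63 (2001).

[19] Bein, W. W., P. Brucker, and A. Tamir. "Minimum cost flow algorithms for series-parallel networks." Discrete Applied Mathematics 10 (1985).

[20] Alaei, S., H. Fu, N. Haghpanah, J. Hartline, and A. Malekian. "Bayesian optimal auctions via multi- to single-agent reduction." ACM Conference on Electronic Commerce, 2012.

[21] Nikolova, E., J. A. Kelner, M. Brand, and M. Mitzenmacher. "Stochastic shortest paths via quasi-convex maximization." ESA, 2006.

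[22] Nikolova, E. "Approximation algorithms for reliable stochastic combinatorial optimization." APPROX, 2010.

[23] Impagliazzo, R., R. Paturi, and F. Zane. "Which problems have strongly exponential complexity?" Journal of Computer and System Sciences 63 (2001).

## VIII. Appendix

**Proof that (F2) implies (F1) when $\ell_f$ is linear in $f$:** Write $\ell_f(\mathbf z)=\langle f,\boldsymbol\mu(\mathbf z)\rangle$ with $\boldsymbol\mu$ affine, and let $\boldsymbol\mu_\Pi$ be the occupation measure of $\Pi$. Suppose (F1) fails for $\Pi$. Then $(\boldsymbol\mu_\Pi,J(\Pi))$ lies outside the polyhedron $\{(\boldsymbol\mu(\mathbf z),u):\mathbf z\in\mathcal Q,\ u\ge c(\mathbf z)\}$. Separation gives $f$ and $\beta\ge0$ with

$$\ell_f(\mathbf z)+\beta c(\mathbf z)>C_f(\Pi)+\beta J(\Pi)\quad\text{for all }\mathbf z\in\mathcal Q.$$

But (F2) with $B=C_f(\Pi)$ gives a point with $\ell_f(\mathbf z)\le C_f(\Pi)$ and $c(\mathbf z)\le J(\Pi)$, a contradiction. ■

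**Proof of Lemma 1:** Both parts are by induction, and both are clear for a leaf. The empty set is an antichain.

Part (i): For a choice, addition distributes over maxima and minima, and the union of an antichain of $G$ with an antichain of $G'$ is an antichain of $G\vee G'$. For a product or a sum, antichains of the operands remain antichains. The maximum over $\sigma,\sigma'$ involves finitely many distinct functions, since finitely many functions generate only finitely many under maxima and minima.

Part (ii): For a choice, take the pieces of the two step functions and arrange them in nonincreasing order of gain. For a product or a sum, the two masses agree, and we use $P_\omega\cup P'_\omega$. We have $w(P_\omega)\circ w(P'_\omega)\ge\tau$ exactly when $w(P_\omega)\ge\sigma$ and $w(P'_\omega)\ge\sigma'$ for some $\sigma,\sigma'>0$ with $\sigma\circ\sigma'\ge\tau$. By the induction hypothesis, this holds exactly when $\omega\le m_{G\circ G'}(\mathbf y,\tau)$. ■

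**Proof of Lemma 3:** Let $\mathbf z\in\mathcal Q$. By (F2) with $B=\ell_{f^j}(\mathbf z)$, some policy has $J\le c(\mathbf z)$ and $C_{f^j}\le\ell_{f^j}(\mathbf z)$. So $c+\ell_{f^j}-\theta_j\ge0$ on $\mathcal Q$. Let $\sigma_1,\dots,\sigma_N$ be the slacks of the inequalities defining $\mathcal Q$. By Farkas' lemma there are $\beta_{0j},\dots,\beta_{Nj}\ge0$ with

$$c+\ell_{f^j}-\theta_j=\beta_{0j}+\sum_{l=1}^N\beta_{lj}\sigma_l\quad\text{on }\mathcal Q.$$

Let $\mathbf z_i$ be the point that (F1) gives for $\Pi_i$. The $(i,j)$ entry of the matrix equals

$$\big(J(\Pi_i)-c(\mathbf z_i)\big)+\beta_{0j}+\sum_{l=1}^N\sigma_l(\mathbf z_i)\,\beta_{lj}.$$

This is a sum of $N+2$ nonnegative matrices of rank at most one. ■

**Proof of Lemma 4:** Call a pair $(\mathbf d,\mathbf Z)$ a *hit* if $d_j\in Z_j$ for all $j$. Call a rectangle $\mathcal D\times\mathcal Z$ of rows and columns *clean* if it contains no pair for which $d_j\notin Z_j$ holds for exactly one $j$. The supports of the terms of a nonnegative factorization of $M$ are clean rectangles, and they cover all hits. Let $\beta_k$ be the largest fraction of the hits of length $k$ in a clean rectangle, with $\beta_0=1$. It suffices to prove $\beta_k\le\beta_{k-1}/\bar q$.

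Fix a clean rectangle and slice it by the last coordinate:

$$\mathcal D_a=\{\mathbf d':(\mathbf d',a)\in\mathcal D\},\qquad\mathcal Z_Z=\{\mathbf Z':(\mathbf Z',Z)\in\mathcal Z\}.$$

If $a\in Z$, then $\mathcal D_a\times\mathcal Z_Z$ is clean. Hence so are the rectangles

$$\mathcal B_Z=\Big(\bigcup_{a\in Z}\mathcal D_a\Big)\times\mathcal Z_Z,\qquad\mathcal B'_a=\mathcal D_a\times\bigcup_{Z\ni a}\mathcal Z_Z.$$

A uniform hit of length $k$ is a uniform hit $h=(\mathbf d',\mathbf Z')$ of length $k-1$, extended by an independent uniform set $Z$ and a uniform $a\in Z$. Fix $h$ and put $I=\{a:\mathbf d'\in\mathcal D_a\}$. If $\mathbf Z'\in\mathcal Z_Z$, cleanliness forces $I\subseteq Z$. The probability that the extension of $h$ lies in the rectangle is therefore

$$\varphi(h)=\frac{2|I|}{q}\,P(\mathbf Z'\in\mathcal Z_Z),$$

where $P$ refers to the choice of $Z$.

If $1\le|I|\le\log_2q$, we use that $\mathbf Z'\in\mathcal Z_Z$ implies $h\in\mathcal B_Z$. If $|I|>\log_2q$, then $P(I\subseteq Z)\le2^{-|I|}\le1/(2q)$, so $\varphi(h)\le|I|/q^2$. Also, $\varphi(h)>0$ implies $h\in\mathcal B'_a$ for every $a\in I$. In all cases,

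$$\varphi(h)\le\frac{2\log_2q}{q}\,P(h\in\mathcal B_Z)+\frac1{q^2}\sum_{a\in[q]}1_{\{h\in\mathcal B'_a\}}.$$

Averaging over $h$ gives $\beta_k\le\frac{2\log_2q+1}{q}\,\beta_{k-1}$. ■

**Proof of Lemma 6:** The case $j=0$ is immediate. For $j\ge1$ we have $s_j\le|\eta_1|\le3s_j$ and $\eta_2=2s_j$. Both are at most $s_{j-1}/2$ in absolute value, so the induction hypothesis applies to the three subpaths. Let $r_l$ and $\Delta_l$, $l=1,2,3$, be their weights and excesses before scaling. Then $r(P)=\frac14r_1+\frac12r_2+\frac14r_3$, and

$$
\begin{aligned}
\Delta(P)={}&\tfrac14\Delta_1+\tfrac12\Delta_2+\tfrac14\Delta_3+f_{\rm up}+f_{\rm down}\\
&+\tfrac18(r_1-r_2)^2+\tfrac18(r_3-r_2)^2+\tfrac1{16}(r_1-r_3)^2.
\end{aligned}\tag{14}
$$

For all levels $x,x'$ we have $|\eta_1x-\eta_2x'|\le5ns_j$. So (12) gives $f_{\rm up}+f_{\rm down}\ge-7n^2s_j^2$. The other terms of (14) are nonnegative. There are three cases.

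*Some subpath is not faithful.* It contributes at least $s_{j-1}^2/64=16n^2s_j^2$. Hence $\Delta(P)\ge9n^2s_j^2$.

*The subpaths are faithful, but not all to the same word.* The word of the middle subpath differs from that of an outer one, say the first. The sums $\sum_{i<j}d_is_i$ of different words differ by at least $s_{j-1}=32ns_j$. So $|r_1-r_2|\ge27ns_j$, and again $\Delta(P)\ge9n^2s_j^2$.

*The subpaths are faithful to the same word.* Let their levels be $x$, $x'$ and $x''$. Then $r_1-r_2=\eta_1x-\eta_2x'$ and $r_3-r_2=\eta_1x''-\eta_2x'$. The weights (12) cancel the first two squares in (14), leaving

$$\Delta(P)=\tfrac1{16}\eta_1^2(x-x'')^2.$$

If $x\ne x''$, this is at least $s_j^2/16$. If $x=x''$, then $P$ is faithful with $d_j=x'-x$, its excess is zero, and

$$r(P)=\tfrac12(\eta_1x+\eta_2x')+\sum_{i<j}d_is_i=\eta x+\sum_{i\le j}d_is_i.\quad■$$

**Proof of Theorem 3:** The upper bounds follow from (3) and Theorem 1.

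For the lower bounds, let $q$ be the largest power of two with $5Tq^2\le n$. Since $n\ge T^2$, we have $q\ge n^{1/4}/5$, and so $\bar q\ge n^{1/5}$ when $T_0$ is large. For $k\le T$, all three MDPs of Theorem 2 have at most $n$ states and actions.

For $\gamma>0$, part (a) with $k=\lfloor T/2\rfloor$ gives $n^{\Omega(T)}$. For $\gamma<0$, part (c) with $k=\lfloor\log_3(T/2)\rfloor$ gives $n^{\Omega(\log T)}$. If $R\ge7$, part (b) with $k=\lfloor(R-1)/3\rfloor$ also gives $n^{\Omega(R)}$. Together these give $n^{\Omega(R+\log T)}$ for every $R$. ■

**Proof of Theorem 4:** Under the exponential time hypothesis, 3-colourability of graphs with $m$ vertices cannot be decided in time $2^{o(m)}$ ([23]). Add isolated vertices so that $m=k^2$ with $k\ge2$, and split the vertices into $k$ groups of size $k$. Put $q=3^k$, and let the letter $d_j$ encode a colouring of group $j$.

Take $\mathcal G_k(0)$, with its $T=\lambda_k$ layers, and consider paths from level $0$ to level $0$. For $i<j$, add $1$ to the weight $f$ of the edge $d_j\to d_j+d_i$ in layer $t_{ij}$ whenever $(d_i,d_j)$ is not a proper colouring of the union of groups $i$ and $j$. By Lemma 6 and (13), the least excess is $0$ if the graph is 3-colourable, and at least $s_k^2/16$ otherwise. Every edge has $|r_e|\le1$ and $|f_e|\le2$.

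Put $\epsilon=s_k^2/(1000\,T^3)$ and

$$\mu_e=\frac1T-\epsilon r_e+\frac{\epsilon^2}2f_e,\qquad\nu_e=\frac1T+2\epsilon r_e.$$

These numbers are positive and rational. For $|u|\le1/4$ we have $|\sqrt{1+2u}-1-u+u^2/2|\le3|u|^3$. With $u=\epsilon r(P)$, the objective (7) thus differs from $2+\frac12\epsilon^2\Delta(P)$ by at most $0.003\,\epsilon^2s_k^2$. Its minimum is at most $2+\epsilon^2s_k^2/64$ exactly when the graph is 3-colourable.

The instance has $2^{O(k)}$ edges and numbers of $O(k^2)$ bits, and it is built in time $2^{O(k)}$. An algorithm with running time $N^{o(\log N)}$ would decide 3-colourability in time $2^{o(k^2)}=2^{o(m)}$. ■
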